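# Arbitrarily Slow Convergence of the Simple Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vose proved that focused, well behaved random heuristic search converges in logarithmic time if its fixed points are hyperbolic. This paper shows that no bound of any kind survives the removal of hyperbolicity, even for the infinite population simple genetic algorithm (GA) with proportional selection, uniform crossover, and bitwise mutation. Fix a positive crossover rate, a sufficiently large string length, and a sufficiently small positive mutation rate. For every prescribed function of $\delta$ there is a real-valued fitness function under which all populations converge to one fixed point, while the time to come within $\delta$ of it exceeds the prescribed function along a sequence $\delta\to0$. The delay occurs from every initial population near the uniform one.

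**Keywords**

Genetic algorithm, time to convergence, hyperbolicity, lower bound, invariant curve.

## 1. Introduction

An upper bound on time to convergence invites the question of what remains when a hypothesis is withdrawn. For a general differentiable heuristic, the question has a cheap answer, since the heuristic can be made as flat as desired at a fixed point. The simple GA allows no such freedom. Once its operators are chosen, its heuristic is a rational map of degree two, and only finitely many fitness values can be adjusted.

This section reviews the algorithm and describes the result. Section 2 contains the demonstration, and Section 3 discusses its scope.

### 1.1 The Simple Genetic Algorithm

Let $\Omega=\{-1,1\}^\ell$. A *population* is an element $x$ of the simplex $\Lambda$ of probability distributions on $\Omega$, and $x^\circ$ is the uniform population. For a set $S$ of positions and $\sigma\in\Omega$, put $\sigma_S=\prod_{s\in S}\sigma_s$.

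A child is produced as follows. Two parents are selected independently, in proportion to frequency times a positive fitness $f$. With probability $\chi$, each bit is taken from a parent chosen by a fair coin. Otherwise the first parent is copied. Each bit is then flipped with probability $\mu$. The distribution of the child is the *heuristic* $\mathcal G(x)$. With $y_S=E_x[f\sigma_S]/E_x[f]$,

$$E_{\mathcal G(x)}[\sigma_S]=(1-2\mu)^{|S|}\Big((1-\chi)y_S+\chi2^{-|S|}\sum_{T\subseteq S}y_Ty_{S\setminus T}\Big).\tag{1}$$

The *infinite population algorithm* iterates $\mathcal G$. It is *focused* if every orbit converges, and *well behaved* if preimages of null sets are null. A fixed point is *hyperbolic* if the differential there has no eigenvalue of modulus 1.

Throughout, $0<\chi\le1$ and $0<\mu<1/2$. Selection is a diffeomorphism, and (1) is triangular in the $y_S$ with nonzero diagonal. Hence $\mathcal G$ is a diffeomorphism onto its image and is well behaved.

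A set is called *invariant* if it is nonempty and equal to its image. The *attractor* $\mathcal A=\bigcap_k\mathcal G^k(\Lambda)$ is compact and invariant. If it is a single point, all orbits converge to that point uniformly. Any neighborhood of $\mathcal A$ contains some $\mathcal G^k(\Lambda)$, so it also contains the attractors of all nearby heuristics.

### 1.2 Slow Convergence

Let $\operatorname{time}(x,\delta)$ be the first generation at which the orbit of $x$ is within $\delta$ of its limit in the 1-norm. Vose (1996) proved that this is $O(-\log\delta)$ outside a set of arbitrarily small probability, provided that the heuristic is focused and well behaved and has hyperbolic fixed points. Hyperbolicity is generic, both in the fitness function (Eberlein, 1996; Vose, 1999) and in the mixing operator (Hayes & Gedeon, 2010). Those results do not address the exceptional cases.

One would expect the exceptional cases to take time polynomial in $1/\delta$. That is what happens at an ordinary pitchfork bifurcation. Moreover, under weak selection and mutation the GA is close to an analytic gradient system, and such systems converge at least at a power rate (Łojasiewicz, 1963). I know of no earlier example of a simple GA that converges more slowly than every power.

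The main result, Theorem 2.1, is that the expectation fails completely. For large fixed $\ell$ and small fixed $\mu$, a suitable fitness function makes $\operatorname{time}(x^\circ,\delta)$ exceed any prescribed function along a sequence $\delta\to0$, although the attractor is a single point.

The mechanism is a coordinate $r$, comparable to the distance from the fixed point, whose decrease per generation is roughly a power of $r$ times

$$J_0(1/r)^2+J_0(\tau/r+\phi)^2-cr^7,$$

where $J_0$ is the Bessel function. When both Bessel terms nearly vanish, a barrier forms. Parameters are chosen so that infinitely many barriers are open, but only barely. The GA can reproduce just finitely many Taylor coefficients of a given map, so the construction must work whatever the remaining coefficients are.

The closest earlier examples concern nonconvergence or the certification of stability. They include cycling GAs (Wright & Bidwell, 1997), cycles and chaos under haploid selection and recombination (Weissman, 2026), and stable polynomial systems without analytic Lyapunov functions (Ahmadi & El Khadir, 2018).

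Several ideas below are borrowed. The weak selection manifold is that of Nagylaki, Hofbauer, and Brunovský (1999), and its first order term is the quasi-linkage equilibrium of Kimura (1965). Prescribing Taylor coefficients on a center manifold is familiar from Poláčik (1991). The treatment of a disappearing invariant curve follows Chenciner (1985). The use of zeros of $J_0$ to cancel an average appears in Dunlap and Kenkre (1986), and the nested choice of parameters is in the spirit of Anosov and Katok (1970).

## 2. Demonstration

After two tools are recalled, slow convergence is established for every family of maps of $\mathbb R^7$ having certain Taylor polynomials. Such a family is then found inside the simple GA.

### 2.1 Tools

The first tool is the attracting invariant manifold theorem with asymptotic phase (Hirsch, Pugh, & Shub, 1977; Nipp & Stoffer, 2013).

**FACT 1:** *Fix $R\ge1$, $\varepsilon>0$, and finite-dimensional normed spaces for $X$ and $Y$. There is $\eta>0$ with the following property. Let $0<t\le1$, let $L$ be linear with $\|L\|\le1-t$, and let*

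$$F(X,Y)=\big(X+tF_1(X,Y),\ LY+tF_2(X,Y)\big)$$

*be defined everywhere, with $\|dF_1\|_{C^R}\le\eta$ and $\|F_2\|_{C^{R+1}}\le\eta$. The points having a backward orbit with $Y$ bounded form the graph of a function $\varphi$ with $\|\varphi\|_{C^R}\le\varepsilon$, and $F$ maps this graph diffeomorphically onto itself. Each point $(X,Y)$ has a unique **shadow** on the graph, meaning a point whose $k$th iterate is within $2(1-t/2)^k\|Y-\varphi(X)\|$ of $F^k(X,Y)$ for all $k$.*

Uniformity in $t$ follows by passing to the iterate of order $\lceil1/t\rceil$. Components of $X$ may be angles, or parameters that $F$ does not move. For a locally defined map, the small terms are first multiplied by a cutoff function.

The second tool is the translated curve theorem of Rüssmann (1970), in Herman's smooth form (see Bost, 1986; Yoccoz, 1992). Put $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\alpha=\pi(\sqrt5-1)$.

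**FACT 2:** *For every smooth $F:\mathbb T\times[-1,1]\to\mathbb T\times\mathbb R$ in a $C^\infty$ neighborhood of $F_0(\theta,y)=(\theta+\alpha+y,y)$, there are a smooth curve $K(\theta)=(\theta+k_1(\theta),k_2(\theta))$ and a number $d$ such that*

$$F(K(\theta))=K(\theta+\alpha)+(0,d).$$

*The triple $(k_1,k_2,d)$ depends continuously on $F$ in the $C^\infty$ topology and vanishes at $F_0$.*

Fix $R\ge20$ so that every smooth $F$ sufficiently $C^R$-close to $F_0$ lies in this neighborhood and has $\|(k_1,k_2)\|_{C^{20}}\le1/2$. Since $\alpha/2\pi$ is badly approximable, Fourier series show that

$$w(\theta+\alpha)-w(\theta)=g(\theta)\tag{2}$$

has, for $g$ of mean zero, a unique solution of mean zero, with $\|w\|_{C^{j-2}}=O(\|g\|_{C^j})$.

The first proposition produces a barrier that an arbitrarily small change of parameter removes entirely.

**PROPOSITION 2.1:** *Let $\kappa_n\to0$ be positive, and let $g_n(\theta,y,a,b)\to a+(y-b)^2$ in $C^R$ for $\theta\in\mathbb T$, $|y|\le10$, and $|a|,|b|\le\varepsilon_0$. Put*

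$$F_{a,b}(\theta,y)=\big(\theta+\alpha+y,\ y-\kappa_ng_n(\theta,y,a,b)\big).$$

*For large $n$ there are $(a_n,b_n)\to0$ such that $F_{a_n,b_n}$ has an invariant curve which is the graph of a function $y=o(1)$ on $\mathbb T$. Moreover, for $a_n<a\le\varepsilon_0$, no orbit of $F_{a,b_n}$ stays forever in $|y|\le8$.*

**PROOF:** Write $\kappa,g$ for $\kappa_n,g_n$, and suppose first that $g$ is smooth. Fact 2 gives

$$k_1(\theta+\alpha)-k_1(\theta)=k_2(\theta),\qquad k_2(\theta+\alpha)-k_2(\theta)=-\kappa g(K(\theta))-d.\tag{3}$$

Thus $k_2$ has mean zero and $d=-\kappa\,\overline{g\circ K}$, where the bar denotes the mean. Shift $\theta$ so that $k_1$ has mean zero. By (2), $k_1$ and $k_2$ are $O(\kappa)$ in $C^{16}$.

Since $\det dF=1-\kappa g_y+\kappa g_\theta$, the continuous map

$$(a,b)\mapsto\Big(\overline{g\circ K},\ -\kappa^{-1}\,\overline{\log\det dF\circ K}\Big)$$

converges uniformly to $(a+b^2,-2b)$. By degree theory it has a zero $(a_n,b_n)\to0$. If $g$ is only $C^R$, approximate it by smooth functions and apply the Arzelà–Ascoli theorem. The same identities result, with $k_1,k_2=O(\kappa)$ in $C^{15}$.

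At $(a_n,b_n)$ we have $d=0$, so the curve is invariant. Also $g\circ K\to0$ in $C^{12}$, so (3) gives $k_1,k_2=o(\kappa)$ in $C^8$. Introduce coordinates by $\theta=\vartheta+k_1(\vartheta)$ and $y=\tilde y+k_2(\vartheta)$. Primes will always denote values after one step.

The circle $\tilde y=0$ rotates rigidly. Along it, $\log(\partial\tilde y'/\partial\tilde y)$ is $o(\kappa)$ in $C^6$. This function has mean zero, because it differs from $\log\det dF\circ K$ by a function of the form $w(\vartheta+\alpha)-w(\vartheta)$. Solve (2) with it as right-hand side, and put $\eta=e^{-w(\vartheta)}\tilde y$.

The coordinates $(\vartheta,\eta)$ differ from $(\theta,y)$ by $o(\kappa)$ in $C^3$. Keeping them fixed while $a$ varies gives

$$\eta'-\eta=-\kappa\big(a+(\eta-b_n)^2+o(1)\big)$$

in $C^2$, for $|\eta|\le9$. At $a=a_n$, this expression and its $\eta$-derivative vanish exactly on $\eta=0$. It is concave in $\eta$, and hence nonpositive. It is also strictly decreasing in $a$. For $a>a_n$, therefore, $\eta$ falls by a definite amount at every step. □

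### 2.2 A Family of Slow Maps

Choose integers $R\ll A\ll B\ll C\ll N$, each sufficiently large in terms of its predecessors, with $B$ odd and $A,C,N$ even. Write points of $\mathbb R^7=\mathbb R\times\mathbb C^3$ as $z=(r,Z,W_1,W_2)$. Let $|z|$ be the Euclidean norm, and put

$$\|z\|=\max(2|r|,|Z|,|W_1|,|W_2|).$$

The parameter is $P=(\tau,\phi,c,\omega)\in\Pi=[1,2]\times[0,1]\times[0,1]\times[1,2]$. For a step size $0<h\le1$ and $\nu=1,2$, put

$$\beta=h\omega r^2,\qquad\lambda_1=1/r,\qquad\lambda_2=\tau/r+\phi,\qquad\psi_\nu=\lambda_\nu r^{-1}\operatorname{Im}\big((e^{i\beta}-1)Z\big).$$

Define $\Psi_P$ by

$$\begin{aligned}
r&\mapsto r-hr^B\big[(r^2-|Z|^2)^2+r^2|W_1|^2+r^2|W_2|^2-cr^{11}\big],\\
Z&\mapsto e^{i\beta}\big(1+hr^{A-2}(r^2-|Z|^2)\big)Z,\\
W_\nu&\mapsto e^{i\psi_\nu}\big((1-hr^A)W_\nu+hr^{A+1}\big),
\end{aligned}$$

and let $\Phi_P(z)=(1-h|z|^C)\Psi_P(z)$. The singularity of $\psi_\nu$ at $r=0$ is removable. Indeed, $(\Phi_P(z)-z)/h$ is $O(|z|^2)$ and is analytic in $(z,P,h)$, including at $h=0$.

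A family $H_P$ defined near $0$ is *admissible* if it is $C^{N+R+3}$ in $(z,P)$ and each $H_P$ has the same Taylor polynomial of degree $N$ at $0$ as $\Phi_P$. In this subsection $h$ and an admissible family are fixed, and constants may depend on them.

Let $J_m$ be the Bessel functions, and let $j_1<j_2<\cdots$ be the positive zeros of $J_0$. Their gaps lie between 3 and 4, and $J_0'(j_n)^2\sim2/(\pi j_n)$. Choose $\bar r$ small, with $1/\bar r$ midway between two consecutive zeros. Define the *cone*

$$\mathcal C=\{0<r\le\bar r,\ |Z|\ge r/2,\ \|z\|\le6r\}.$$

On $\mathcal C$ use the coordinates $(\theta,r,\zeta,u_1,u_2)$ given by

$$Z=r(1+\zeta)e^{i\theta},\qquad W_\nu=re^{i\lambda_\nu\sin\theta}(v_\nu+u_\nu),\qquad v_\nu=\sum_{m\in\mathbb Z}\frac{hr^AJ_m(\lambda_\nu)e^{-im\theta}}{e^{-im\beta}-1+hr^A}.$$

Since $e^{-i\lambda\sin\theta}=\sum J_m(\lambda)e^{-im\theta}$,

$$v_\nu(\theta+\beta)=(1-hr^A)v_\nu(\theta)+hr^Ae^{-i\lambda_\nu\sin\theta}.\tag{4}$$

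Write $\tilde O(r^j)$ for a function whose derivatives of order at most $R+1$, in these coordinates and $P$, are $O(r^{j-R'})$. Here $R'$ depends only on $R$.

In the series for $v_\nu$, the denominators with $0<|m|\le r^{-3/2}$ are at least a constant times $r^2$. The remaining denominators are at least $hr^A$, and $|J_m(\lambda)|\le(\lambda/2)^{|m|}/|m|!$. Together with $2J_m'=J_{m-1}-J_{m+1}$, this makes the tail $|m|>r^{-3/2}$ and its derivatives smaller than any power of $r$. Hence

$$v_\nu=J_0(\lambda_\nu)+\tilde O(r^A).\tag{5}$$

By (4) and the identity $\psi_\nu=\lambda_\nu(1+\zeta)(\sin(\theta+\beta)-\sin\theta)$, the map $H_P$ on $\mathcal C$ is

$$\begin{aligned}
\theta'&=\theta+\beta+\tilde O(r^N),\\
\zeta'&=\big(1-hr^A(1+\zeta)(2+\zeta)\big)\zeta+\tilde O(r^B),\\
u_\nu'&=(1-hr^A)u_\nu+\zeta\,\tilde O(1)+\tilde O(r^B),\\
r'&=r-hr^{B+4}\Big[\zeta^2(2+\zeta)^2+\sum_\nu|v_\nu+u_\nu|^2-cr^7\Big]+\tilde O(r^C).
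\end{aligned}\tag{6}$$

The *tube* $\mathcal T$ is the part of $\mathcal C$ where $|\zeta|\le r^{B/2}$ and $|u_\nu|\le r^{B/4}$. The *half tube* has these two bounds halved. On $\mathcal T$,

$$r'=r-hr^{B+4}\big[J_0(\lambda_1)^2+J_0(\lambda_2)^2-cr^7+O(r^8)\big].\tag{7}$$

For each *level* $n$, define a coordinate, a window, and a set of parameters:

$$\xi_n=j_n^3(1/r-j_n),\qquad\mathcal T_n=\mathcal T\cap\{|\xi_n|\le3\},$$

$$\mathcal S_n=\{(\tau,\phi):|\tau j_n+\phi-j_m|\le7j_n^{-3}\text{ for some }m\}.$$

The following hold when $\bar r$ is small.

**(T1)** *On $\mathcal T$, $r'<r$ unless $|\xi_n|\le2$ and $(\tau,\phi)\in\mathcal S_n$ for some $n$.*

By (7), $r'\ge r$ forces both squared Bessel terms below $2r^7$. Then $\lambda_1$ is within $(\sqrt\pi+o(1))j_n^{-3}$ of some $j_n$, and $\lambda_2$ is within $(\sqrt{2\pi}+o(1))j_n^{-3}$ of some $j_m$.

**(T2)** *The image of a point of $\mathcal C$ has $|Z|\ge r/2$. The tube and half tube are mapped into themselves. An orbit that starts at $r$ and stays in $\mathcal C$ for $\lceil r^{-A-1}\rceil$ steps enters the half tube.*

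Indeed, (6) gives

$$|\zeta'|\le(1-hr^A/2)|\zeta|+O(r^{B-R'}),\qquad|u_\nu'|\le(1-hr^A)|u_\nu|+O(r^{-R'}|\zeta|+r^{B-R'}),$$

while $r$ changes by $O(r^{B+4})$ per step. By (T1), orbits in the tube cannot cross $r=\bar r$.

Call level $n$ *clear* if no orbit stays forever in $\mathcal T_n$. By compactness, this is an open condition on $P$. Call level $n$ *blocked* if no orbit starting in $\mathcal T$ with $\xi_n<-3$ ever has $\xi_n>3$.

The next proposition shows that convergence can fail only in a window.

**PROPOSITION 2.2:** *If $H_P$ has a compact invariant set $\Gamma\ne\{0\}$ in $\|z\|\le\bar r$, then there is a level $n$ with $j_n>1/\bar r$ which is not clear and has $(\tau,\phi)\in\mathcal S_n$.*

**PROOF:** Let the maximum $2s$ of $\|z\|$ on $\Gamma$ be attained at $z_0$. Choose a backward orbit $z_{-1},z_{-2},\ldots$ in $\Gamma$, and note that $z_{-1}=z_0+O(s^2)$.

Suppose the maximum were attained by $|Z|$, by $|W_\nu|$, or by $-2r$. The map $\Psi_P$ does not increase that quantity at $z_{-1}$. The factor $1-h|z|^C$ decreases it by an amount of order $s^{C+1}$, which exceeds $|H_P-\Phi_P|=O(s^{N+1})$. This contradicts maximality. Hence $r(z_0)=s$.

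Every point of $\Gamma$ with $r\ge s/2$ has $|Z|\ge r/2$. Otherwise consider its predecessor, which has $r\ge s/3$ and so $\|z\|\le6r$. By (T2), the predecessor also has $|Z|<r/2$. The term $(r^2-|Z|^2)^2$ then makes its $r$-coordinate larger by at least a constant times $s^{B+4}$. Repeating this argument contradicts $r\le s$.

Consequently, a point of $\Gamma$ with $r\ge3s/4$ has $\lceil(s/2)^{-A-1}\rceil$ consecutive predecessors in $\mathcal C$, and it lies in $\mathcal T$ by (T2). Applying (T1) at $z_{-1}$ gives a level $n$ with $|\xi_n(z_{-1})|\le2$ and $(\tau,\phi)\in\mathcal S_n$.

The backward orbit has $\xi_n\ge-3$, since $r\le s$. If it ever had $\xi_n>3$, the latest such point would lie in $\mathcal T$ with $3<\xi_n<4$. By (T1), its successor would have still larger $\xi_n$, a contradiction. Thus the backward orbit stays in $\mathcal T_n$, and so does the forward orbit of any of its limit points. □

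Blocked levels can be approached by clear ones.

**PROPOSITION 2.3:** *Fix $\tau_0,\omega_0\in(1,2)$ and $c_0\in(0,1)$, and put $d_0=\sqrt{\pi c_0\tau_0(1+\tau_0)/2}$. Suppose that $\tau_n\to\tau_0$, $\phi_n\in[0,1]$, and*

$$\tau_nj_n+\phi_n=j_{m(n)}+(d_0+o(1))j_n^{-3}.$$

*For large $n$ there are $(c_n,\omega_n)\to(c_0,\omega_0)$ such that level $n$ is blocked at $(\tau_n,\phi_n,c_n,\omega_n)$, and is clear when $c_n$ is replaced by any slightly smaller number.*

**PROOF:** Write $\xi=\xi_n$, $r_n=1/j_n$, and $t=hr_n^A$. Use $\beta$ in place of $r$ as a coordinate, and put

$$X=(\theta,\ \beta/t^2,\ c/t^2,\ \omega/t^2),\qquad Y=(\zeta/r_n^{B/2},\ u_1/r_n^{B/4},\ u_2/r_n^{B/4}).$$

Consider the region $|\xi|\le20$, $\|Y\|_\infty\le4$. There $r/r_n=1+O(r_n^4)$. Since $B\gg A$, the map (6) has the form in Fact 1, with

$$L=\operatorname{diag}(1-2t,1-t,1-t),\qquad F_1=(\beta/t,0,0,0)+o(1),\qquad F_2=o(1)$$

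in $C^{R+1}$. The linear function $\beta/t$ has derivative $t\to0$ with respect to $X$. Cut off the $o(1)$ terms, leaving them unchanged where $|\xi|\le15$, $\|Y\|_\infty\le3$, and $(c,\omega)$ is in a fixed neighborhood of $(c_0,\omega_0)$.

Fact 1 supplies an invariant graph. On it, $\zeta$ and $u_\nu$ are $O(r_n^{B/4}t^{-2R})=O(r_n^A)$ in $C^R$ as functions of $(\theta,\beta,c,\omega)$. An orbit of the cut-off map starting in $\mathcal T_n$ differs from its shadow by $o(1)$ in $\xi$ at all times.

Expand $J_0$ at $j_n$ and at $j_{m(n)}$, using that its derivatives at $\lambda$ are $O(\lambda^{-1/2})$. This gives

$$r_n^{-7}\big(J_0(\lambda_1)^2+J_0(\lambda_2)^2\big)\to\frac2\pi\Big(\xi^2+\frac{(\tau_0\xi+d_0)^2}{\tau_0}\Big)=c_0+\gamma(\xi-\xi_0)^2,$$

where $\gamma=2(1+\tau_0)/\pi$ and $\xi_0=-d_0/(1+\tau_0)$. Note that $\xi_0^2\le\pi/3$. By (5) and (6), on the graph

$$\beta'-\beta=-2h\beta r_n^{B+10}\big(c_0-c+\gamma(\xi-\xi_0)^2+o(1)\big)$$

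in $C^R$ with respect to $(\theta,\xi,c,\omega)$.

Let $q=\lfloor1/(2h\omega_0r_n^6)\rfloor$. Because $qr_n^2\to\infty$, there is $\bar\omega\to\omega_0$ such that $\bar\beta=h\bar\omega r_n^2$ satisfies $q\bar\beta\equiv\alpha\pmod{2\pi}$. Introduce $y,a,b$ by

$$\beta=\bar\beta+y/q,\qquad c=c_0-\gamma a,\qquad\omega=\bar\omega\big(1+2r_n^4(\xi_0+b)\big).$$

From $\beta/\bar\beta=(\omega/\bar\omega)(1+r_n^4\xi)^{-2}$ it follows that $\xi-\xi_0=b-y+o(1)$. Put $g=a+(y-b)^2$ and $\kappa=2h\gamma q^2\bar\beta r_n^{B+10}$, which has order $r_n^B$. Then, in $C^R$,

$$\theta'=\theta+\bar\beta+y/q+o(\kappa/q),\qquad y'=y-(\kappa/q)(g+o(1)).$$

Each step differs from a rigid rotation by $O(1/q)$, so the first $q$ iterates have bounded derivatives through order $R$. Summing their increments shows that the $q$th iterate is

$$(\theta,y)\mapsto\big(\theta+\alpha+y-\tfrac\kappa2(g+o(1)),\ y-\kappa(g+o(1))\big).$$

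Take the angular increment minus $\alpha$ as a new coordinate in place of $y$. The iterate then has the form in Proposition 2.1. Let $(c_n,\omega_n)$ correspond to the resulting $(a_n,b_n)$.

At these parameters, the $q$th iterate has an invariant curve at $\xi=\xi_0+o(1)$. It preserves each side of the curve, being a diffeomorphism of the cylinder that fixes both ends. Fewer than $q$ steps change $\xi$ by $o(1)$.

An orbit in $\mathcal T$ arriving from $\xi<-3$ enters $\mathcal T_n$ at $\xi=-3+o(1)$. Its shadow has $\xi\le\xi_0+o(1)$ forever. While the orbit remains in $\mathcal T_n$ the cutoff has no effect, so it cannot leave through $\xi=3$. By (T1), it cannot leave through $\xi=-3$ either. Level $n$ is therefore blocked.

Decreasing $c$ increases $a$. An orbit staying in $\mathcal T_n$ would then have a shadow staying in $|y|\le5$, contrary to Proposition 2.1. □

It remains to use infinitely many levels while avoiding all the others. Consider a line in the $(\tau,\phi)$-plane of the form $\tau=\text{const}$ or $\tau j_n+\phi=\text{const}$, parametrized by $\phi\in[0,1]$. For $n'\ne n$, the function $\tau j_{n'}+\phi$ has slope $1$ or $1-j_{n'}/j_n$ along it. The modulus of this slope is at least $1/(1+j_{n'})$. Counting the zeros that the function passes gives, uniformly over these lines,

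$$\text{the line meets }\mathcal S_{n'}\text{ in }\phi\text{-measure }O(j_{n'}^{-2}).\tag{8}$$

These bounds are summable. Choose $n_0$ so that the complement of $\bigcup_{n\ge n_0}\mathcal S_n$ in $(1,2)\times(0,1)$ has positive area. Let $(\tau^\circ,\phi^\circ)$ be a density point of this complement, and put $P^\circ=(\tau^\circ,\phi^\circ,0,3/2)$. Assume from now on that $1/\bar r>j_{n_0}$.

**PROPOSITION 2.4:** *Let $\mathcal D$ be a compact set contained in $\mathcal T$ for all $P$ in a neighborhood $\mathcal V$ of $P^\circ$ in $\Pi$, and let $\delta_k\to0$. There is $P\in\mathcal V$ such that $\{0\}$ is the only compact invariant set of $H_P$ in $\|z\|\le\bar r$ and, for infinitely many $k$,*

$$r(H_P^iz)>\delta_k\qquad\text{for all }z\in\mathcal D\text{ and }0\le i\le k.\tag{9}$$

**PROOF:** For a finite set $\mathcal N$ of levels, let $\mathcal E_{\mathcal N}$ be the complement of the union of the $\mathcal S_n$ with $n\ge n_0$ and $n\notin\mathcal N$. The construction maintains an open box $\mathcal B\subset\mathcal V$ and a set $\mathcal N$ with two properties:

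- Every level in $\mathcal N$ is clear throughout $\mathcal B$.
- The projection $\mathcal B'$ of $\mathcal B$ to the $(\tau,\phi)$-plane meets $\mathcal E_{\mathcal N}$ in positive area.

The choice of $P^\circ$ provides a start with $\mathcal N$ empty.

At stage $s$, choose $\tau_0$ so that the line $\tau=\tau_0$ meets $\mathcal E_{\mathcal N}\cap\mathcal B'$ in measure $2\varepsilon>0$. Choose $(c_0,\omega_0)$ in the other projection of $\mathcal B$. Take $n_1$ so that the bounds (8) for $n'>n_1$ sum to less than $\varepsilon$. Removing from $\mathcal B'$ the $\mathcal S_{n'}$ with $n_0\le n'\le n_1$ and $n'\notin\mathcal N$ leaves an open set. Every line sufficiently close to $\tau=\tau_0$ meets that open set in measure greater than $\varepsilon$.

For large $n$, choose $m$ with $|j_m-\tau_0j_n|\le4$. The lines

$$\tau j_n+\phi=j_m+dj_n^{-3},\qquad|d-d_0|<1/n,$$

approach $\tau=\tau_0$. Each therefore meets $\mathcal E_{\mathcal N\cup\{n\}}\cap\mathcal B'$ in positive measure. By Fubini's theorem, one of them contains a density point $(\tau_n,\phi_n)$ of this set.

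Proposition 2.3 now gives, for large $n$, a parameter in $\mathcal B$ at which level $n$ is blocked and $\mathcal D$ lies in $\xi_n<-3$. All orbits from $\mathcal D$ then have $r>1/(2j_n)$ forever. Choose $k\ge s$ with $\delta_k<1/(2j_n)$. For this $k$, condition (9) holds and is open in $P$.

Decrease $c$ slightly, so that level $n$ becomes clear and (9) persists. Add $n$ to $\mathcal N$. About the new parameter take a box, with closure in $\mathcal B$, on which both of these conditions hold. Make it small enough that its projection misses every $\mathcal S_{n'}$ with $n_0\le n'\le s$ and $n'\notin\mathcal N$. Since $(\tau_n,\phi_n)$ is a density point, the construction can continue.

Let $P$ belong to all the boxes. It satisfies (9) for infinitely many $k$. Every level $n\ge n_0$ is either clear or has $(\tau,\phi)\notin\mathcal S_n$, so Proposition 2.2 completes the proof. □

### 2.3 Realization by a Genetic Algorithm

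To first order in $\mu$, the GA constructed next is a gradient system, which brings every population near a very flat maximum. The second order terms supply $\Phi_P$.

**PROPOSITION 2.5:** *Fix $\chi\in(0,1]$. There are $\ell_0$ and $\mu_0>0$ with the following property. For $0<\mu<\mu_0$ there are fitness functions $f_P:\{-1,1\}^{\ell_0}\to[\frac12,\frac32]$, an admissible family $H_P$ with $h=\mu^2$, an affine map $\varpi:\Lambda\to\mathbb R^7$, and embeddings $\iota_P$ of a ball about $0$ into $\Lambda$, all jointly $C^2$, such that:*

1. *$\varpi\iota_P$ is the identity and $\mathcal G\iota_P=\iota_PH_P$. At $x_P=\iota_P(0)$, the eigenvalues of $d\mathcal G$ transverse to the image of $\iota_P$ have modulus less than 1.*
2. *The attractor lies in the image of $\iota_P$, and it equals $\{x_P\}$ if $c=0$.*
3. *If $c=0$, then $\mathcal G^k(x^\circ)-\iota_P(z_k)\to0$ exponentially for an orbit $z_k\to0$ of $H_P$ which satisfies $r>0$, $|Z|\ge r/2$, and $\|z\|\le6r$ for all large $k$.*

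**PROOF:** *The fitness function.* Let $p^*=(\frac12,\ldots,\frac12)\in\mathbb R^7$. Identify $p-p^*$ with $z$ by an orthogonal map taking $-p^*$ to a positive multiple of $(r,Z,W_1,W_2)=(1,1,0,0)$. Let $Q$ be the Taylor polynomial of degree $N+2$ of $\sum_i\log(1-p_i^2)$ at $p^*$. Put

$$V_0=-Q-M|p-p^*|^{N+2},\qquad V=V_0+\sum_i\log(1-p_i^2).$$

The quantity $(p-p^*)\cdot\nabla\big(\sum\log(1-p_i^2)-Q\big)$ is $O(|z|^{N+3})$ near $p^*$ and is bounded above on $(-1,1)^7$. For large $M$, therefore, $(p-p^*)\cdot\nabla V<0$ away from $p^*$, and $p^*$ is the only critical point of $V$. The vector field with components $(1-p_i^2)\partial_iV$ has the form

$$\mathcal Y(z)=-M'|z|^Nz+O(|z|^{N+2}),\qquad M'>0.$$

Take seven *blocks* of $m\ge N+2$ bits. Given a polynomial $U$ in seven variables of degree at most $m$, form $[U]$ by replacing each $p_i^j$ with the average of the products of $j$ distinct bits of block $i$. Functions of bits are identified with their multilinear extensions. The second derivatives of $m[V_0]$ are $O(1/m)$ on the cube. Fix $m$ so that they are at most $1/2$ in modulus.

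For each block bit $s$ and each set $T$ of at most $N$ other block bits, introduce $n_g$ *gadgets*. A gadget has two private bits $a,b$ and contributes the term

$$\sigma_a\sigma_bg,\qquad g=\tfrac14\sigma_s(1+e\,\sigma_T),\qquad|e|\le1.$$

The coefficient $e$ depends only on the block of $s$ and the number of elements of $T$ in each block. Let $F$ be $m[V_0]$ plus all the gadget terms, and put

$$f=1+\mu F+\mu^2m[V_1],$$

where $V_1$ has degree at most $N+1$. The number $n_g$, which determines $\ell_0$, and a bound on the coefficients of $V_1$ will be fixed independently of $\mu$.

The heuristic commutes with two kinds of symmetry: negating both private bits of a gadget, and transposing two bits of a block while permuting the gadgets accordingly.

*Reduction to bit means.* Use the coordinates $p_s=E_x[\sigma_s]$ and $D_S=E_x[\prod_{s\in S}(\sigma_s-p_s)]$ for $|S|\ge2$. At $\mu=0$,

$$p'=p,\qquad D_S'=\gamma_{|S|}D_S+(\text{products of two }D\text{'s of lower order}),$$

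where $\gamma_j=1-\chi+\chi2^{1-j}\le1-\chi/2$. The attractor is then $D=0$, so for small $\mu$ it is close to $D=0$.

Regard $\mu$ and the fitness coefficients as parameters. Rescale $D$ by a small constant and $\mu$ by the square of that constant. Apply Fact 1 with $t=\chi/2$, using a symmetric cutoff outside a neighborhood of the cube of means. The result is a symmetric invariant graph $D=\varphi=O(\mu)$, of any prescribed finite smoothness, which contains the attractor. On the graph,

$$p_s'=p_s+\mu\big((1-p_s^2)\partial_sF(p)-2p_s\big)+O(\mu^2).\tag{10}$$

Call the *diagonal* the set where private means vanish and means agree within each block. It is fixed by the symmetries, so the dynamics preserve it. On the diagonal, the field in (10) is $\mathcal Y$.

*The attractor lies over the diagonal.* The field in (10) points into the cube, and its flow increases $F+\sum_s\log(1-p_s^2)$. At an equilibrium, $\partial_sF=2p_s/(1-p_s^2)$, and the right side has derivative at least 2.

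For the private bits of a gadget, this gives $2|p_a|\le|p_b|/2$ and $2|p_b|\le|p_a|/2$, so both vanish. For bits $s,s'$ in one block, it follows that

$$|\partial_sF-\partial_{s'}F|=|p_s-p_{s'}|\,|\partial_s\partial_{s'}F|\le|p_s-p_{s'}|/2,$$

so $p_s=p_{s'}$. The only equilibrium is thus the diagonal point $p^*$, and it attracts the cube uniformly. Since (10) approximates the flow over bounded times, the attractor of $\mathcal G$ lies near this point for small $\mu$.

Near that point, (10) contracts $\max(|p_a|,|p_b|)$ by a factor at most $1-\mu$. When the private means vanish, it contracts $|p_s-p_{s'}|$ by such a factor as well, because $\frac34(2-\frac12)>1$. In both cases, symmetry makes the remainder $O(\mu^2)$ times the quantity being contracted. These quantities therefore vanish on the attractor.

Let $\varpi$ record the seven average block means, in the coordinate $z$. Let $\iota$ parametrize the graph over the diagonal, and let $H$ be the induced map. The contractions just found, together with attraction to the graph, give assertion 1 and the first part of assertion 2.

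*The second order term.* Let $E_p$ be expectation under the product distribution with means $p$. Expand $F$ in products of the $\sigma_s-p_s$, and let $F^{(j)}$ be its part of degree $j$. To first order, selection adds $\mu E_p[F\prod_S(\sigma_s-p_s)]$ to $D_S$, and mixing multiplies the result by $\gamma_{|S|}$. By invariance, a population on the graph has density

$$1+\mu w+O(\mu^2),\qquad w=\sum_{j\ge2}\frac{\gamma_j}{1-\gamma_j}F^{(j)},$$

relative to the product distribution. The exact update is

$$p_s'=(1-2\mu)\big(p_s+E_x[(\sigma_s-p_s)f]/E_x[f]\big).$$

On the diagonal, its $\mu^2$ coefficient for a bit $s$ of block $i$ is

$$E_p[(\sigma_s-p_s)Fw]+(1-p_i^2)\partial_iV_1+(\text{terms depending only on }V_0\text{ and }m).$$

Private means vanish there. Hence a gadget contributes only through its product with itself, and that contribution is $E_p[(\sigma_s-p_s)\,g\,\mathcal Rg]$. The operator $\mathcal R$ multiplies the part of degree $j$ by $\gamma_{j+2}/(1-\gamma_{j+2})$. If $\mathcal K_\rho$ multiplies that part by $\rho^j$, a geometric series gives

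$$\mathcal R=\chi^{-1}\sum_{l\ge0}2^{-l}\mathcal K_{2^{-l}}-\mathcal K_1.$$

To any function $G$ of the block bits, associate the form $\sum_sE_p[(\sigma_s-p_s)G]\,dp_s/(1-p_s^2)$. It is the differential of $E_{\tilde p}[G]$ with respect to $\tilde p$, evaluated at $\tilde p=p$. Now

$$E_{\tilde p}[\sigma_S\mathcal K_\rho\sigma_S]=\prod_{s\in S}\big(\rho+(1-\rho)p_s\tilde p_s\big)$$

is symmetric in $p$ and $\tilde p$, so its form is exact. For a gadget indexed by $(s,T)$, the two mixed terms of $g\mathcal K_\rho g$ have expectation $e/16$ times

$$\big(\rho+(1-\rho)p_s\tilde p_s\big)\Big(\prod_{s'\in T}\tilde p_{s'}+\prod_{s'\in T}\big(\rho\tilde p_{s'}+(1-\rho)p_{s'}\big)\Big).$$

With $p_T=\prod_{s'\in T}p_{s'}$, the form of this last expression is

$$(1+\rho)\,d\big[(\rho+(1-\rho)p_s^2)p_T\big]-2\rho(1-\rho)\,p_sp_T\,dp_s.$$

Since $\sum_l(4^{-l}-8^{-l})=4/21$, the gadget contributes the differential of a polynomial plus

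$$-\frac e{42\chi}\,p_sp_T\,dp_s.$$

Sum over the gadgets. The exact parts combine into the differential of a polynomial $\Xi$ that is symmetric within blocks. Let $V_1$ be $-1/m$ times the Taylor polynomial of degree $N+1$, at $p^*$, of the restriction of $\Xi$ to the diagonal. This cancels the exact parts through degree $N$.

Through degree $N$, the $\mu^2$ coefficient for block $i$ is now a fixed polynomial plus $(1-p_i^2)p_iU_i(p)$. Here $U_i$ is a polynomial of degree at most $N$ whose coefficients are nonzero multiples of the numbers $n_ge$, and these may be chosen independently. The factor $(1-p_i^2)p_i$ is nonzero at $p^*$.

Consequently, once $n_g$ is large, any Taylor polynomial $\mathcal J$ of degree $N$ in a prescribed bounded set is obtained with $|e|\le1$, and the fitness coefficients depend smoothly on $\mathcal J$. That is,

$$H(z)=z+\mu\mathcal Y(z)+\mu^2\mathcal Y_2(z;\mathcal J,\mu),$$

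where $\mathcal Y_2(\cdot\,;\mathcal J,0)$ has Taylor polynomial $\mathcal J$ at $0$.

Put $h=\mu^2$. For small $\mu$, the implicit function theorem gives $\mathcal J(P,\mu)$ for which $\mathcal Y_2$ and $(\Phi_P-\mathrm{id})/h$ agree through degree $N$, for every $P\in\Pi$. Since $\mathcal Y=O(|z|^{N+1})$, the resulting family is admissible. Moreover, with constants independent of $\mu$,

$$H_P(z)=(1-\mu M'|z|^N)(1-h|z|^C)\Psi_P(z)+O\big(\mu|z|^{N+2}+\mu^2|z|^{N+1}\big).\tag{11}$$

*The case $c=0$.* The definition of $\Psi_P$ now gives $\|\Psi_Pz\|\le\|z\|$ near $0$. By (11), on a ball whose radius is independent of small $\mu$,

$$\|z\|-\|H_Pz\|\ge\text{const}\cdot\big(\mu|z|^{N+1}+\mu^2|z|^{C+1}\big).\tag{12}$$

The attractor lies over this ball for small $\mu$, so it is $\{x_P\}$.

The population $x^\circ$ has $p=0$ and $D=0$, so its shadow on the graph is within $O(\mu)$ of it. The shadow is symmetric by uniqueness, and hence lies over the diagonal. Since $V$ is symmetric in its seven variables, the flow from $p=0$ runs along the segment to $p^*$. Given a small $\varepsilon>0$, the shadow orbit therefore passes within $o(1)$ of $\varepsilon(1,1,0,0)$ as $\mu\to0$.

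For $r>0$, put

$$\Delta(z)=\max\big(\tfrac14,\ \big||Z|/r-1\big|,\ |W_1|/r-1,\ |W_2|/r-1\big).$$

While $\Delta\le1/2$ and $z$ is small, $\Psi_P$ does not increase $\Delta$. Indeed, it leaves each of the last three entries at most $(1-hr^A/2)\Delta+O(hr^{B+3})$. The scalar factors in (11) do not affect $\Delta$. The remainder in (11) changes $\Delta$ by $O(\mu|z|^{N+1}+\mu^2|z|^N)$, which is $O(\|z\|-\|H_Pz\|)$ by (12).

These changes sum to $O(\varepsilon)$. For small $\varepsilon$, and then small $\mu$, the orbit keeps $\Delta\le1/2$ forever. This proves assertion 3. □

The pieces can now be assembled.

**THEOREM 2.1:** *For each uniform crossover rate $\chi\in(0,1]$ there are $\ell_0$ and $\mu_0>0$ with the following property. Let $\ell\ge\ell_0$ and $0<\mu<\mu_0$. There is an open set $\mathcal O\subset\Lambda$ containing the uniform population such that, for every function $\mathcal F:(0,1)\to\mathbb R$, some fitness function $f:\Omega\to[\frac12,\frac32]$ satisfies:*

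1. *The heuristic $\mathcal G$ is focused and well behaved, and $\mathcal G^k$ converges uniformly on $\Lambda$ to its unique fixed point.*
2. *There is a sequence of values $\delta\to0$ along which*

$$\operatorname{time}(x,\delta)>\mathcal F(\delta)\qquad\text{for every }x\in\mathcal O.$$

*For fixed $\chi$ and $\mu$, the normalized Lebesgue measure of $\mathcal O$ tends to 1 as $\ell\to\infty$.*

**PROOF:** First let $\ell=\ell_0$, and take the family of Proposition 2.5. Choose $\varepsilon_k\to0$ so slowly that $\mathcal F(\varepsilon_k)<k$ for all large $k$.

Near $x_P$, use the coordinates $X=\varpi x$ and $Y=x-\iota_P\varpi x$. By assertion 1 of that proposition and $dH_P(0)=I$, Fact 1 applies after rescaling and cutting off, uniformly for $P$ near $P^\circ$. Its graph is $Y=0$. Choose $\bar r$ so small that the tube lies well inside the region unaffected by this cutoff.

At $P^\circ$, assertion 3 and (T2) place $z_k$ in the half tube for all large $k$. Orbits in the tube satisfy $1/r'\le1/r+1$, so $r(z_k)$ is at least a constant times $1/k$. The closed ball of radius $r(z_k)^B$ about $z_k$ lies in the interior of the tube, whereas $\mathcal G^k(x^\circ)-\iota_{P^\circ}(z_k)$ is exponentially small.

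Fix a large $k_0$, and let $\mathcal D$ be this ball at $k=k_0$. By continuity there are neighborhoods $\mathcal O$ of $x^\circ$ and $\mathcal V$ of $P^\circ$ such that, for $x\in\mathcal O$ and $P\in\mathcal V$, the shadow $z$ of $\mathcal G^{k_0}(x)$ lies in $\mathcal D\subset\mathcal T$. By assertion 2, $\mathcal V$ may be shrunk so that $\varpi\mathcal A$ lies in $\|z\|\le\bar r$. None of these choices depends on $\mathcal F$.

Apply Proposition 2.4 with $\delta_k=\sqrt{\varepsilon_{k_0+k}}$. For the resulting $P$, the invariant set $\varpi\mathcal A$ is $\{0\}$. Hence $\mathcal A=\{x_P\}$, which is the first conclusion.

The shadowing error decays exponentially, while $r(H_P^iz)$ is at least a constant times $1/(i+1)$. Since $\varpi$ is Lipschitz, there is $i_0$ such that

$$\|\mathcal G^{k_0+i}(x)-x_P\|_1\ge\text{const}\cdot r(H_P^iz)\qquad(i\ge i_0,\ x\in\mathcal O).$$

The distances in the earlier generations are bounded below by a positive constant, because $\mathcal G$ is Lipschitz and fixes $x_P$. For the large values of $k$ in (9), all generations through $k_0+k$ are thus farther than $\text{const}\cdot\delta_k>\varepsilon_{k_0+k}$ from $x_P$. This is the second conclusion, with $\delta=\varepsilon_{k_0+k}$.

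For $\ell>\ell_0$, let $f$ ignore the additional bits. The marginal on the first $\ell_0$ bits then evolves as before. Consider the largest modulus of $E_x[\sigma_S\mid\text{first }\ell_0\text{ bits}]$ over nonempty sets $S$ of additional bits. Selection leaves this quantity unchanged. Conditioning on the first $\ell_0$ bits of both parents, the crossover mask, and the mutations of those bits shows that mixing multiplies it by at most $1-2\mu$. The attractor is therefore still a single point.

Take $\mathcal O$ to be the preimage of the previous neighborhood under the marginal map. That map does not increase the 1-norm, so the lower bound persists. Finally, under normalized Lebesgue measure the marginal is Dirichlet distributed with all parameters $2^{\ell-\ell_0}$. It concentrates at the uniform population as $\ell\to\infty$. □

## 3. Conclusion

With hyperbolic fixed points, the time needed by a focused, well behaved simple GA to attain accuracy $\delta$ is logarithmic for most initial populations. Without hyperbolicity, the logarithm cannot be replaced by a polynomial, a tower of exponentials, or any other function. This remains so if a constant factor may depend on the fitness function and a set of initial populations of small probability may be discarded. To see it for a proposed bound, apply Theorem 2.1 to that bound divided by $\delta$.

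### 3.1 Hypotheses

The operators in Theorem 2.1 are standard. Since $\mu_0$ does not depend on $\ell$, the customary rate $\mu=1/\ell$ is covered for large $\ell$. The string length does not depend on the prescribed function, and all the examples for given $\ell$, $\mu$, and $\chi$ belong to one four-parameter family of fitness functions.

The length $\ell_0$ is very large and has not been estimated. The fitness values are real numbers obtained by a limiting process, and nothing is claimed for rational fitness. The lower bound holds along a sequence of accuracies, not for every small $\delta$. The proof does not cover one-point crossover or large mutation rates.

### 3.2 Implications

The examples have one fixed point, which attracts the whole simplex uniformly and has no eigenvalue outside the closed unit disk. Their slowness is therefore unrelated to competing attractors or basin boundaries. Even global asymptotic stability cannot take the place of hyperbolicity in a bound on time to convergence.

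The theorem concerns the infinite population algorithm. Over any fixed number of generations, a sufficiently large finite population follows that algorithm with high probability, so each of the delays is inherited at some population size. How large that size must be is not addressed here.
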